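# Topological Entropy Limits the Lookahead of Predicted-Flow Control Barrier Functions Among Periodically Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicted-flow control barrier functions (P-CBFs) aim to overcome myopia by changing a control plan continuously while its prediction stays safe over a fixed horizon $T$. This article determines how much of that horizon can be used by a planar robot with bounded speed among periodically moving disc obstacles. Let $\eta$ be the topological entropy of the obstacle motion, and let $\Lambda$ bound the speed at which predicted positions are revised. If $\eta>0$ and costs are known only over the horizon, then the usable lookahead is at most $\min\{T,\ln(1+\Lambda)/\eta\}+O(1)$, for every parametrization and update law. The worst-case regret against a sufficiently fast clairvoyant robot is at least of the order of the reciprocal. For a point robot with enough spare speed, the coefficient $1/\eta$ and the order of the regret are sharp. Three obstacles suffice for $\eta>0$. If the prediction window may shrink temporarily, then the required rate is linear in the lookahead rather than exponential.

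## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into a constraint on the current input [1], and backup methods keep that constraint feasible under input limits [2]. Neither optimizes future performance. Barrier functions on a space of plans [3]–[5] do so by steering a plan toward lower cost while keeping its prediction safe. In the first P-CBF construction [4], the prediction window may shrink. Safari and Hoagg [5] then fixed its length and treated non-control-affine dynamics. These guarantees concern safety and feasibility. They leave open whether a long window makes the closed loop farsighted.

Continuous deformation of safe plans also underlies elastic bands [6] and their space-time versions [7]. Local planners are known to remain in one class of routes, which motivates running several in parallel [8], and braids have been used to label routes in crowds [9]. Long deformation paths occur for specially constructed chain-structured problems [10], [11]. For model predictive control, which may replace its plan at each step, regret has been bounded in terms of the horizon under sensitivity assumptions [12]. To the author's knowledge, no earlier result determines the lookahead available to a controller that must deform its plan.

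This article answers that question for periodically moving discs in the plane. There are three results.

1. Even with a free endpoint, deforming one plan of duration $T$ into another can require revisions of length $ce^{\eta T}$. The exponent is sharp for a point robot with spare speed (Theorem 1).
2. If $\eta>0$, then a robot with bounded speed is committed to its route for the next $T-\ln(1+\Lambda)/\eta$ time units (Theorem 2).
3. Consequently, each unit of horizon beyond $\ln(1+\Lambda)/\eta$ forfeits one unit of preview. For a point robot with spare speed, a construction attains this limit with $\eta$ replaced by any larger number (Theorem 3).

Thus, in this setting, the shrinking window that [5] set out to remove is exponentially valuable. The lower bounds also cover sampled planners whose successive safe plans differ by at most one obstacle radius.

The geometric tools are classical. Boyland, Aref, and Stremler [13] used Nielsen–Thurston theory [14]–[16] to show that moving rods stretch material lines exponentially. Lemma 2 and estimate (5) below adapt Handel's global shadowing [17], and the deformation in Theorem 1 resembles the ladders of geometric group theory [18]. The contribution here is to apply these tools to the moving tip of a plan and obtain matching closed-loop bounds.

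## II. Preliminaries

Let $\mathcal D\subset\mathbb R^2$ be a closed disc. There are $N\ge1$ obstacles, which are open discs of radius $r$ with smooth centers $c_1(s),\dots,c_N(s)$. Their closures are disjoint and lie in the interior of $\mathcal D$. The motion has period one up to relabeling: $c_i(s+1)=c_{\varsigma(i)}(s)$ for a permutation $\varsigma$. Fix $\varepsilon>0$ such that the closed discs of radius $r+6\varepsilon$ about the centers remain disjoint and inside $\mathcal D$.

Let $M_s$ be $\mathcal D$ minus the obstacles at time $s$. Let $M_s^\varepsilon\subset M_s$ contain the points with *clearance* $\varepsilon$, that is, at distance at least $\varepsilon$ from the obstacles and from $\partial\mathcal D$. A path $q$ is *safe* if $q(s)\in M_s$ for all $s$.

Define the periodic vector field
$$
w(s,q)\triangleq\sum_{i=1}^N\chi(\|q-c_i(s)\|)\,\dot c_i(s),
$$
where $\chi$ is smooth, equals $1$ on $[0,r+3\varepsilon]$, and vanishes beyond $r+4\varepsilon$. Let $w_0\triangleq\sup\|w\|$, and let $g_s$ be the flow of $w$ from time $0$. It translates a neighborhood of each obstacle rigidly, and it maps $M_0$ onto $M_s$ and $M_0^\varepsilon$ onto $M_s^\varepsilon$.

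Fix a point $o$ at distance $\varepsilon$ from $\partial\mathcal D$, so that $g_s(o)=o$. The fundamental group of $M_0^\varepsilon$ at $o$, which is also that of $M_0$, is free on smooth loops $e_1,\dots,e_N$. Let $|\cdot|$ denote word length, and let $g_*$ be the automorphism induced by $g_1$. Define
$$
\ell_n\triangleq\max_i|g_*^ne_i|,\qquad \eta\triangleq\lim_{n\to\infty}\tfrac1n\ln\ell_n .
$$
Since $\ell_{n+m}\le\ell_n\ell_m$, the limit exists and $\ell_n\ge e^{\eta n}$. The number $\eta$ is the *topological entropy* of the obstacle braid [15], [16]. It is zero for static obstacles.

Below, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the geometry above and on the speed bounds $V$ and $\bar V$ introduced later.

Let $X$ be the universal cover of $M_0$ or of $M_0^\varepsilon$. Let $d_s$ be the length metric on $X$ obtained by pulling back the Euclidean metric through $g_s$. By a *lift* of a path $q$, we mean a continuous lift of $s\mapsto g_s^{-1}(q(s))$ to $X$. Fix a point $\tilde o\in X$ above $o$. We first collect some standard facts.

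**Lemma 1.** There exists $A\ge1$ such that the following hold:

(a) If $|s-s'|\le1$, then $d_{s'}\le Ad_s$. The speed of a path at time $s$ and the $d_s$-speed of its lift differ by at most $w_0$.

(b) For each integer $j$, $(X,d_j)$ is isometric to $(X,d_0)$. Geodesics are unique, and the distance between two constant-speed geodesics is convex. Each $A$-bi-Lipschitz arc lies within distance $C$ of the geodesic joining its ends.

(c) For each deck transformation $b$ and integer $j\ge0$, $\;c|g_*^jb|\le d_j(\tilde o,b\tilde o)\le C|g_*^jb|$.

*Proof.* Part (a) follows from Grönwall's inequality and the fact that the lift has $d_s$-speed $\|\dot q-w(s,q)\|$. The isometry in (b) is a lift of $g_j$. A smooth planar domain is nonpositively curved in its length metric [19], so $X$ is CAT(0). The Švarc–Milnor lemma gives (c) and shows that $X$ is quasi-isometric to a free group, hence hyperbolic. The rest of (b) is convexity of CAT(0) metrics and stability of quasi-geodesics [20, I.8.19, II.2.2, II.4.1, III.H.1.7]. ∎

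For a set $I$ of obstacles, let $X_I$ be the universal cover of $\mathcal D$ minus the open discs of radius $r/2$ about $c_i(0)$, $i\in I$. Lifts and the metrics $d_s$ are defined as before, and Lemma 1(a) still holds. Positive entropy supplies one expanding and one contracting distance on such a cover.

**Lemma 2.** Assume $\eta>0$. Then there exist a set $I$ of at least three obstacles and pseudometrics $d_s^+,d_s^-$ on $X_I$, for $s\ge0$, such that:

(a) $d_s^\pm\le C(1+d_s)$.

(b) If $|s'-s|\le1$, then $|d_{s'}^\pm-e^{\pm\eta(s'-s)}d_s^\pm|\le C$.

(c) On pairs of boundary points, $d_{s'}^\pm=e^{\pm\eta(s'-s)}d_s^\pm$ for all $s,s'$. Moreover, $d_s^++d_s^-$ is zero if the points lie on the same boundary component and is at least $c$ otherwise.

*Proof.* We use the Nielsen–Thurston theorem in the following form [14]–[16]. For some integer $m\ge1$, $g_m$ fixes each obstacle and is isotopic to a map that preserves the pieces of a decomposition of $M_0$ along essential simple closed curves. On each piece, this map is isotopic to the identity or to a pseudo-Anosov map. If $\eta>0$, then the largest dilatation is $\lambda\triangleq e^{m\eta}$.

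A piece with dilatation $\lambda$ is a disc with at least three holes, each containing an obstacle. Let $I$ consist of one obstacle from each hole. The surface covered by $X_I$ is then that piece with annuli attached. Collapse its boundary circles to marked points of a sphere $\Sigma$. Relative to these points, $g_m$ is isotopic to a pseudo-Anosov map $F$. Thus, $\Sigma$ has a flat cone metric in whose coordinates $F$ has derivative $\pm\operatorname{diag}(\lambda,\lambda^{-1})$.

Let $(\hat X,\rho)$ be the metric completion of the universal cover of $\Sigma$ minus its marked points. This space is CAT(0), and its geodesics are the finite chains of straight segments whose angles at cone points are at least $\pi$ [21]. The collapse lifts to a map $\iota:X_I\to\hat X$ that sends the boundary components bijectively to the added points. Distinct added points are at distance at least $c$. Let $G$ be a lift of $g_m$ to $X_I$, and let $\hat F$ be the lift of $F$ obtained from $G$ by lifting the isotopy.

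Affine maps preserve the angle condition, so $\hat F$ maps geodesics to geodesics. Hence,
$$
d^\pm(a,b)\triangleq\lim_{n\to\infty}\lambda^{-n}\rho(\hat F^{\pm n}a,\hat F^{\pm n}b)
$$
are the total horizontal and vertical variations of the geodesic from $a$ to $b$. They are pseudometrics, $\hat F$ multiplies them by $\lambda^{\pm1}$, and $d^\pm\le\rho\le d^++d^-$.

A path of sufficiently small diameter in the punctured sphere lifts to a path whose ends are at $\rho$-distance at most $1$. Indeed, winding around a marked point can be done arbitrarily close to that point. Subdividing paths and isotopy tracks and using uniform continuity therefore gives
$$
\rho(\iota a,\iota b)\le C(1+d_0(a,b)),\qquad \rho(\iota Ga,\hat F\iota a)\le C .
$$
Also, $\iota G=\hat F\iota$ on the boundary, because the isotopy fixes the marked points. With $j\triangleq\lfloor s/m\rfloor$, set
$$
d_s^\pm(a,b)\triangleq e^{\pm\eta(s-jm)}\,d^\pm(\iota G^ja,\iota G^jb).
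$$
The first inequality gives (a), since $d_0(G^ja,G^jb)=d_{jm}(a,b)\le A^md_s(a,b)$. The second gives (b). The identity on the boundary and the separation of the added points give (c). ∎

## III. Predicted-Flow Control Barrier Functions

We recall the construction of [5]. The plant is $\dot x=f(x,u)$, and the planning control is
$$
\pi(\tau,x;\theta)=[1-\xi(\tau)]u_{\rm p}(\tau;\theta)+\xi(\tau)u_{\rm b}(x). \tag{1}
$$
Here $u_{\rm p}$ is a parametric plan, $u_{\rm b}$ is a backup control, and $\xi$ increases from $0$ to $1$ on $[T-\delta,T]$. The predicted flow $\phi(\tau;x,\theta,\gamma)$ solves the plant equation under (1), starting from $x$ at $\tau=\gamma$. The controller is
$$
u=\pi(\gamma,x;\theta),\qquad\dot\theta=\omega,\qquad\dot\gamma=z. \tag{2}
$$
The pair $(\omega,z)$ is chosen in a convex set $K(x,\theta,\gamma)$ defined by barrier inequalities. These keep $\theta$ admissible, $\gamma$ nonnegative, the prediction safe on $[\gamma,\gamma+T]$, and its endpoint in a backup set.

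Moving obstacles fit this framework when $x$ includes a clock and the robot position $q$. The following definition retains only what the lower bounds need.

**Definition 1.** A *plan flow* with horizon $T$, speed $\bar V$, and rate $\Lambda$ is a continuous map $\Phi(t,s)\in M_s$, defined for $t\ge0$ and $t\le s\le t+T$, such that:

(a) Each *plan* $\Phi(t,\cdot)$ and the *executed path* $t\mapsto\Phi(t,t)$ are $\bar V$-Lipschitz.

(b) For each $s$, the map $t\mapsto\Phi(t,s)$ is $\Lambda$-Lipschitz.

Consider a solution of the P-CBF closed loop on $[0,\infty)$ whose constraints imply $q\in M_s$ and $\|\dot q\|\le\bar V$. Let $\Phi(t,s)$ be the position component of
$$
\phi\big(\gamma(t)+s-t;\,x(t),\theta(t),\gamma(t)\big). \tag{3}
$$
Then $\Phi$ is a plan flow whenever it has a finite rate. The rate measures revision of the prediction for a fixed future instant, so it is zero under $(\omega,z)=(0,1)$. Section VI bounds it in terms of $\omega$ and $z$.

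## IV. Problem Formulation

Let $V_0\triangleq w_0+AL_*$, where $L_*$ bounds the intrinsic diameter of $M_0^\varepsilon$ and the lengths of $e_1,\dots,e_N$. Fix $V\ge V_0$. A *reference path* is a $V$-Lipschitz path with clearance $\varepsilon$. In one period starting at an integer time, a reference path can join any two points of $M_0^\varepsilon$ or traverse any generator. Fix an initial position $q_0\in M_0^\varepsilon$.

A *cost* is a Borel family of functions $R_s:\mathcal D\to[0,1]$, $s\ge0$. Let $T,P\ge1$ be integers. A *controller with preview $P$* assigns to each cost a plan flow starting at $q_0$, with horizon $T$, speed $\bar V$, and rate $\Lambda$. The plan $\Phi(t,\cdot)$ may depend on $R_s$ only for $s\le t+P$. The controller knows the entire obstacle motion and has unlimited memory and computation. Optimizing a cost over the prediction window, as in [5], corresponds to $P=T$.

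The *regret* of a controller is
$$
\operatorname{Reg}\triangleq\limsup_{n\to\infty}\frac1n\sup_R\left[\int_0^nR_s(\Phi(s,s))\,ds-\inf_q\int_0^nR_s(q(s))\,ds\right],
$$
where $q$ ranges over reference paths from $q_0$.

For comparison, a *policy with lookahead $k$* assigns to each cost a reference path from $q_0$ whose restriction to $[0,t]$ depends on $R_s$ only for $s\le t+k$. A policy need not maintain a plan. A controller *executes* a policy if their paths coincide for every cost.

**Problem 1.** Determine the *usable lookahead*, that is, the largest integer $k$ such that every policy with lookahead $k$ is executed by some controller. Also determine the least possible regret.

## V. Usable Lookahead

### A. Cost of One Deformation

A *deformation* between two paths on $[0,n]$ with the same initial point is a continuous family $H(\sigma,\cdot)$, $\sigma\in[0,1]$, of safe paths from that point that connects them. The final point is free. The *rate* of $H$ is the supremum over $s$ of the Lipschitz constant of $H(\cdot,s)$.

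Our first theorem identifies $\eta$ as the exact growth exponent of this rate.

**Theorem 1.** There exists $\bar V_0\ge V$ such that, for all integers $n\ge1$, the following hold:

(a) There are two reference paths on $[0,n]$ with the same initial point such that every deformation between them has rate at least $ce^{\eta n}$.

(b) Let $\eta'>\eta$. Any two reference paths on $[0,n]$ with the same initial point are connected by a deformation of rate at most $C'e^{\eta'n}$, through $\bar V_0$-Lipschitz paths with clearance $\varepsilon$. The constant $C'$ may depend on $\eta'$ but not on $n$ or the paths.

*Proof.* For (a), choose $i$ with $|g_*^ne_i|=\ell_n$. One path stays at $o$. The other follows $g_s(e_i(s))$ on $[0,1]$ and then stays at $o$. Lift a deformation between them to the cover of $M_0$. At $s=n$, it traces a curve from $\tilde o$ to $e_i\tilde o$. By Lemma 1(c), this curve has length at least $c\ell_n\ge ce^{\eta n}$.

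For (b), work in the cover of $M_0^\varepsilon$. Let $a,a'$ be lifts of the two paths with $a(0)=a'(0)$, and let $L_j\triangleq d_j(a(j),a'(j))$.

*Step 1: bound the lengths.* Choose deck transformations $b_j$ with $d_j(a(j),b_j\tilde o)\le C$. Lemma 1(a) gives $d_{j+1}(b_j\tilde o,b_{j+1}\tilde o)\le C$. Hence, $g_*^{j+1}(b_j^{-1}b_{j+1})$ has bounded word length, and
$$
d_i(b_j\tilde o,b_{j+1}\tilde o)\le C\ell_{i-j-1}\quad\text{for } i>j .
$$
Sum over $j<i$, and repeat the argument for $a'$ with the same $b_0$. This gives $L_i\le C\sum_{j\le i}\ell_j$, and thus
$$
S\triangleq1+\sum_{j=0}^nL_j\le C'e^{\eta'n}.
$$

*Step 2: match consecutive geodesics.* Let $\zeta_j:[0,1]\to X$ be the constant-speed $d_j$-geodesic from $a(j)$ to $a'(j)$. We claim that there is an increasing homeomorphism $m_j$ of $[0,1]$ such that
$$
d_{j+1}\big(\zeta_j(\sigma),\zeta_{j+1}(m_j(\sigma))\big)\le C . \tag{4}
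$$
Write $d=d_{j+1}$. In this metric, $\zeta_j$ is an $A$-bi-Lipschitz arc whose ends are within $C$ of those of $\zeta_{j+1}$. By Lemma 1(b), there is a constant $E>0$ with three properties. Corresponding ends are within $E$, the arc $\zeta_j$ is within $E$ of $\zeta_{j+1}$, and every subarc of $\zeta_j$ is within $E$ of the $d$-geodesic joining its ends.

If $L_j<7AE$, then both arcs have bounded diameter, and the identity satisfies (4). Otherwise, cut $\zeta_j$ at points $z_0,\dots,z_l$ into arcs with $d_j$-length between $7AE$ and $14AE$. Choose $y_i\in\zeta_{j+1}$ within $E$ of $z_i$, taking $y_0$ and $y_l$ to be its ends. Then
$$
d(z_0,z_{i+1})\ge d(z_0,z_i)+d(z_i,z_{i+1})-2E\ge d(z_0,z_i)+5E .
$$
Since $|d(y_0,y_i)-d(z_0,z_i)|\le2E$, the points $y_i$ occur in strictly increasing order. Matching $z_i$ with $y_i$ and interpolating linearly proves (4).

*Step 3: fill in the deformation.* Set $\mu_0\triangleq\mathrm{id}$ and $\mu_{j+1}\triangleq m_j\circ\mu_j$. Use $S^{-1}[\sigma+\sum_jL_j\mu_j(\sigma)]$ as a new parameter on $[0,1]$. In this parameter, each curve $Y_j\triangleq\zeta_j\circ\mu_j$ is $S$-Lipschitz for $d_j$.

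On $[j,j+1]$, let $\tilde H(\sigma,\cdot)$ be the $d_j$-geodesic from $Y_j(\sigma)$ to $Y_{j+1}(\sigma)$. By (4), it is $C$-Lipschitz in $s$. By convexity, it is $AS$-Lipschitz in $\sigma$.

The paths $\tilde H(0,\cdot)$ and $a$ agree at integer times. On each $[j,j+1]$, connect them by sliding along $d_j$-geodesics. Convexity shows that this homotopy is $C$-Lipschitz in both variables. Connect $\tilde H(1,\cdot)$ to $a'$ in the same way. Concatenate the three homotopies, project to $M_0^\varepsilon$, and apply $g_s$. Lemma 1(a) gives rate at most $CS$ and a speed bound $\bar V_0$ independent of $n$. ∎

With enough spare speed, any reference path can therefore be deformed into any other with the same initial point. The difficulty lies in the length of the deformation.

### B. Commitment of the Closed Loop

Theorem 1 alone does not limit performance, because a controller could leave its plan and make up the difference later. We now show that this cannot be done for long. A path *escorts* obstacle $i$ on an interval if $\|q(s)-c_i(s)\|\le r+2\varepsilon$ throughout that interval. Write $[a]_+\triangleq\max\{a,0\}$.

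**Theorem 2.** Assume $\eta>0$, and let $I$ be given by Lemma 2. For each $\bar V$, there exists $\tau_0>0$, independent of $T$ and $\Lambda$, with the following property. Suppose two plan flows with horizon $T$, speed $\bar V$, and rate $\Lambda$ have the same plans up to time $t$. Then their executed paths cannot escort two different obstacles of $I$ on a common interval of length $\tau_0$ that ends by
$$
t+\left[T-\frac{\ln(1+\Lambda)}{\eta}\right]_+ .
$$
The conclusion also holds if the plans only stay in $\mathcal D$ at distance at least $r/2$ from the centers.

*Proof.* Let $a,a'$ be lifts to $X_I$ of two $W$-Lipschitz paths, and let $D^\pm(s)\triangleq d_s^\pm(a(s),a'(s))$. Lemmas 1(a), 2(a), and 2(b), with the triangle inequality, give
$$
\big|D^\pm(s')-e^{\pm\eta(s'-s)}D^\pm(s)\big|\le C(1+W)\quad\text{for }0\le s'-s\le1 .
$$
Iterate backward for $D^+$ and forward for $D^-$. The errors form convergent geometric series, so for all $s\le s'$,
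$$
\begin{aligned}
D^+(s)&\le e^{-\eta(s'-s)}D^+(s')+C(1+W),\\
D^-(s')&\le D^-(s)+C(1+W).
\end{aligned}\tag{5}
$$

The domain of a plan flow $\Phi$ is convex, so $g_s^{-1}\Phi(t,s)$ has a continuous lift to $X_I$. All lifts of paths associated with $\Phi$ are taken from this one.

First, compare the executed path $\Phi(s,s)$ with the *tip* $\Phi(s-T,s)$, for $s\ge T$. Both are $(\bar V+\Lambda)$-Lipschitz. Their lifts are at $d_s$-distance at most $\Lambda T$, because $\Phi(\cdot,s)$ connects them. Thus, $D^+$ is bounded. Letting $s'\to\infty$ in (5) improves the bound to
$$
D^+(s)\le C(1+\Lambda),\tag{6}
$$
which does not involve $T$.

Next, compare the executed path with the plan $\Phi(t,\cdot)$ on $[t,t+T]$. Both are $\bar V$-Lipschitz. They coincide at $s=t$, and the plan coincides with the tip at $s=t+T$. For this pair, (5) and (6) yield
$$
D^+(s)\le C(1+\Lambda)e^{-\eta(t+T-s)}+C,\qquad D^-(s)\le C .
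$$
Both quantities are at most $C$ when $s\le t+T-\ln(1+\Lambda)/\eta$.

Now lift the two given flows so that they agree up to time $t$. Comparing each executed path with their common plan shows that the lifted executed paths satisfy
$$
d_s^\pm(\tilde q(s),\tilde q'(s))\le C\quad\text{for }0\le s\le t+[T-\ln(1+\Lambda)/\eta]_+ .\tag{7}
$$

Suppose they escort different obstacles of $I$ on an interval $[s_0,s_0+\tau_0]$ in this range. Since $g_s$ is rigid near each obstacle, each lift stays within $d_s$-distance $r+2\varepsilon$ of a single boundary component. Choose points $b,b'$ on these two different components. By (7) and Lemma 2, $d_s^\pm(b,b')\le C$ throughout the interval.

Let $s_1$ be its midpoint. Apply Lemma 2(c) from the right endpoint for $d^+$ and from the left endpoint for $d^-$. This gives
$$
c\le d_{s_1}^+(b,b')+d_{s_1}^-(b,b')\le2Ce^{-\eta\tau_0/2},
$$
which is false for sufficiently large $\tau_0$. Safety was used only to lift to $X_I$, which proves the last assertion. ∎

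One can picture a string joining the robot to its planned position. The obstacles stretch the string exponentially, while the robot can shorten it only at bounded speed. Beyond a critical length, only revision of the plan can remove it.

### C. Matching Bounds

For $a>0$, define
$$
k(a)\triangleq\left[P-\left[T-\frac{\ln(1+\Lambda)}{a}\right]_+\right]_+ .
$$
If $P=T$, then $k(a)=\min\{T,\ln(1+\Lambda)/a\}$. We can now answer Problem 1. All constants below are independent of $T$, $P$, and $\Lambda$.

**Theorem 3.**

(a) Assume $\eta>0$, and let $\bar V$ be arbitrary. There is a policy with lookahead at most $k(\eta)+C$ that no controller executes. Moreover, every controller satisfies
$$
\operatorname{Reg}\ge\frac{c}{1+k(\eta)} .
$$

(b) Assume $\bar V\ge\bar V_0$, and let $\eta'>\eta$. There exists $C'$ such that every policy with integer lookahead $0\le k\le k(\eta')-C'$ is executed by some controller. Moreover, some controller satisfies
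$$
\operatorname{Reg}\le\frac{C'}{1+k(\eta')} .
$$

(c) Assume $\bar V\ge V$, and allow a variable window length $T(t)\in[1,T]$ that returns to $T$ at every integer time. Then every policy with integer lookahead $0\le k\le P-3$ can be executed with $|\dot T(t)|\le2[T-P+k+2]_+$, without moving any predicted position while it is in the window.

*Proof.* To prove (a), label two obstacles of $I$ as $1$ and $2$. Define the targets $o_i(s)\triangleq c_i(s)+(r+\varepsilon,0)$, which are reference paths. Let $\beta_i(s,q)\triangleq\beta(\|q-o_i(s)\|)$, where $\beta$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and vanishes beyond $\varepsilon$. The supports of $\beta_1$ and $\beta_2$ are disjoint.

Let $B\triangleq\lceil k(\eta)+\tau_0\rceil+3$. Given $\sigma_0,\sigma_1,\ldots\in\{1,2\}$, define the cost on the $l$th block by
$$
R_s\triangleq\begin{cases}
0,&lB\le s<lB+1,\\
1-\beta_1-\beta_2,&lB+1\le s<(l+1)B-1,\\
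1-\beta_{\sigma_l},&(l+1)B-1\le s<(l+1)B .
\end{cases}
$$
A policy with lookahead $B$ incurs zero cost. It moves to target $\sigma_l$ during the first period of the block and then follows that target.

Along a $\bar V$-Lipschitz path, the cost is $C$-Lipschitz in time on each of the last two intervals, and both have length at least $1$. Hence, there exists $c_0>0$ such that a block cost below $c_0$ forces $R_s(q(s))<1$ on both intervals. By continuity and disjointness of the supports, the path then escorts obstacle $\sigma_l$ on all of $[lB+1,(l+1)B]$.

Take two sequences that differ only in $\sigma_l$, and suppose $t\triangleq(l+1)B-2-P\ge0$. The controller produces the same plans for both up to time $t$. Furthermore,
$$
t+[T-\ln(1+\Lambda)/\eta]_+\ge(l+1)B-2-k(\eta)\ge lB+1+\tau_0 .
$$
By Theorem 2, at least one of the two executions costs at least $c_0$ on block $l$. Thus, the zero-cost policy is not executed. For independent uniform $\sigma_l$, the expected cost is at least $c_0/2$ on all but finitely many blocks. Therefore, $\operatorname{Reg}\ge c_0/(2B)$.

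To prove (b), let $q$ be the path of a policy with lookahead $k\le P-3$. For $n\ge-1$, let $y_n$ follow $q$ until time $s_n\triangleq n+P-k$ and follow the field $w$ afterward. Each $y_n$ is a reference path, and both $y_{n-1}$ and $y_n$ are known at time $n\ge0$. They agree until $s_{n-1}\ge n+2$.

For $t\in[n,n+1]$, set $\Phi(t,s)=q(s)$ when $s\le s_{n-1}$. The remaining interval $[s_{n-1},n+1+T]$ has length
$$
m\triangleq T-P+k+2 .
$$
If $m\le0$, then nothing more is needed and the rate is zero. Otherwise, periodicity and Theorem 1(b) provide a deformation $H$ from $y_{n-1}$ to $y_n$ on this interval. Set $\Phi(t,s)=H(t-n,s)$ there.

These definitions agree at integer $t$. They give a plan flow that executes $q$, has clearance $\varepsilon$, and has rate at most $C''e^{\eta'm}$, where $C''$ is the constant of Theorem 1(b).

Now suppose $0\le k\le k(\eta')-C'$. Then
$$
k\le P-C',\qquad m\le\frac{\ln(1+\Lambda)}{\eta'}-C'+2 .
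$$
For sufficiently large $C'$, the first inequality gives $k\le P-3$. If $m>0$, the second gives $\Lambda\ge1$ and $C''e^{\eta'm}\le(1+\Lambda)/2\le\Lambda$. This proves the first assertion of (b).

For the regret bound, divide time into blocks of length $k\ge1$. On each block, select a reference path with free initial point whose cost is within $1$ of the infimum. Join it during the first period and follow it afterward. This policy has lookahead $k$ and loses at most $2$ per block, so its regret is at most $2/k$. Use $k=\lfloor k(\eta')-C'\rfloor$ when this is positive. Otherwise, follow $w$, which has rate zero and regret at most $1$. Enlarging $C'$ completes (b).

For (c), use the same paths $y_n$. During $[n,n+\tfrac12]$, keep the plan $y_{n-1}$ and reduce the window length linearly to $\min\{T,P-k-2\}$. The two paths agree on this shorter window. During $[n+\tfrac12,n+1]$, restore the length to $T$ along $y_n$. ∎

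In particular, if $\eta>0$, $P=T$, and $\bar V\ge\bar V_0$, then the least regret is
$$
\Theta\!\left(\frac1{1+\min\{T,\ln(1+\Lambda)\}}\right).
$$
A rate polynomial in $T$ leaves regret of order at least $1/\ln T$. A planner that may replace its plan achieves $O(1/T)$. By (c), so does one that may shrink its window at rate $O(T)$.

If instead $P$ and $\Lambda$ are fixed, then $k(\eta)=0$ for large $T$. The regret is then bounded below by a constant independent of $P$. Lengthening the certified horizon eventually cancels the benefit of any fixed preview.

## VI. P-CBF Implementation

This section relates the bounds to the variables in (1) and (2). Consider the point robot $\dot q=u$ with $\|u\|\le\bar V$ and a clock state. As in [5], let $u_{\rm p}$ interpolate admissible values $\theta_1,\dots,\theta_p$ linearly at equally spaced knots $0=\tau_1<\dots<\tau_p=T$.

**Corollary 1.** Assume $\eta>0$ and $P=T$, and let $u_{\rm b}$ be $L$-Lipschitz in $q$. Consider P-CBF controllers whose solutions exist for all time and satisfy $\gamma\le\bar\gamma$, $\|\omega_i\|\le\bar\omega$, and $|1-z|\le\bar z$ for every cost. Their usable lookahead is at most
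$$
\frac{L(\bar\gamma+\delta)+\ln(1+T\bar\omega+2p\bar V\bar z)}{\eta}+C .
$$

*Proof.* For $\Phi$ given by (3), the derivative $y\triangleq\partial_t\Phi$ vanishes at $s=t$ and satisfies, almost everywhere,
$$
\partial_sy=\xi\,\frac{\partial u_{\rm b}}{\partial q}\,y+\frac{\partial\pi}{\partial\theta}\,\omega+(z-1)\frac{\partial\pi}{\partial\tau}.
$$
Over the window, the norms of the last two terms have integrals at most $T\bar\omega$ and $2p\bar V\bar z$. The set where $\xi>0$ has length at most $\bar\gamma+\delta$. Grönwall's inequality therefore gives rate at most $e^{L(\bar\gamma+\delta)}(T\bar\omega+2p\bar V\bar z)$. Apply Theorem 3(a). ∎

For a fixed backup control and polynomially many knots, lookahead $k$ thus requires either parameter rates exponential in $k$ or $\bar\gamma+\delta$ at least proportional to $k$. In the second case, the part of the window governed solely by the plan is shortened accordingly.

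Conversely, the plan flows in Theorem 3(b) can be reproduced within the P-CBF framework to any accuracy.

**Proposition 1.** Consider a controller constructed in Theorem 3(b), and let $\varepsilon'>0$. For the point robot with $\|u\|\le\bar V+1$, there exist $p$, $\delta$, a backup control and set, and linear class-$\mathcal K$ functions with the following property. For each cost, (2) has a solution with $(\omega,z)\in K$, preview $P$, and rate at most $\Lambda+2\bar V+1$, whose executed path is within $\varepsilon'$ of the given one.

*Proof.* The constructed flow has clearance $\varepsilon$ and satisfies $\Phi(t,s)=q(s)$ for $s\le t+1$. Use this formula also for $s<t$, and extend constantly to negative $t$ and $s$. Let $\Phi^*(t,s)$ be the average of $\Phi(t-a,s-b)$ against a smooth probability density supported in $0\le a\le b\le b_0$.

This preserves causality and both Lipschitz bounds. For small $b_0$, $\Phi^*$ is within $\min\{\varepsilon',\varepsilon/4\}$ of $\Phi$. Its derivatives of each order are bounded uniformly over costs, and it is independent of $t$ for $s\le t+1$.

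Set $\gamma\equiv0$ and $\theta_i(t)\triangleq\partial_s\Phi^*(t,t+\tau_i)$. The executed path is then $\Phi^*(t,t)$. Let $E(t,\tau)$ be the predicted position minus $\Phi^*(t,t+\tau)$. Linear interpolation and the handover on $[T-\delta,T]$ give
$$
\|E\|+\|\partial_tE\|=O(1/p+\delta),\qquad\|\partial_\tau E\|\le2\bar V ,
$$
when $u_{\rm b}=w$. For large $p$ and small $\delta$, the prediction has clearance $\varepsilon/2$ and the stated rate.

Let the safety function $h_{\rm s}$ be a smooth nondecreasing function of signed clearance that equals the clearance on $[0,\varepsilon]$ and is constant above $2\varepsilon$ and below $-r/2$. Let the backup function be $h_{\rm b}\triangleq h_{\rm s}-\varepsilon/4$. Both are constant along $w$, so Assumptions 1 and 2 of [5] hold. Define admissibility of $\theta$ by a sufficiently sharp soft minimum of $(\bar V+1)^2-\|\theta_i\|^2$.

The safety, terminal, and parameter barriers are then bounded away from zero and have bounded rates of change. Their inequalities hold for sufficiently steep linear class-$\mathcal K$ functions. The inequality for $\gamma$ holds with $z=0$. ∎

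Proposition 1 selects a particular element of $K$. It does not assert that the quadratic objective of [5] makes this selection or that the selection is inexpensive to compute.

Finally, the lower bound survives sampling.

**Corollary 2.** Assume $\eta>0$ and $P=T\ge2$. Suppose a planner produces $n$ equally spaced plans per period and executes each until the next is produced. Assume each plan is safe, is $\bar V$-Lipschitz, starts at the current position, and has duration $T$. If consecutive plans differ by at most $r$ at each common prediction time, then the usable lookahead is at most $\ln(1+nr)/\eta+C$, and
$$
\operatorname{Reg}\ge\frac{c}{1+\ln(1+nr)} .
$$

*Proof.* Extend each plan backward by the executed path, and interpolate linearly between consecutive plans. The resulting family has horizon $T-1$, preview at most $T+1$, speed $\bar V$, rate $nr$, and the same executed path. It stays in $\mathcal D$ at distance at least $r/2$ from the centers. By the last assertion of Theorem 2, the proof of Theorem 3(a) applies. ∎

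## VII. Application to Three Moving Obstacles

Place three obstacles in a row. During the first half of each period, the left two exchange places clockwise. During the second half, the right two exchange places counterclockwise. This braid is pseudo-Anosov with dilatation $(3+\sqrt5)/2$ [13], so
$$
\eta=\ln\frac{3+\sqrt5}{2}\approx0.962 .
$$

Let $P=T$ and $\bar V\ge\bar V_0$. For $T$ sufficiently larger than $k$, Theorem 3 shows that the least rate providing lookahead $k$ is $(2.618\ldots)^{k+o(k)}$. Asymptotically, doubling the rate adds about $0.72$ periods of lookahead. With a variable window, the rate $2(k+2)$ suffices.

Theorem 2 uses no property of the vehicle other than a speed bound. It therefore applies to the non-control-affine car of [5] among these obstacles, along any P-CBF solutions that exist for all time with rate $\Lambda$. The static map simulated in [5] has $\eta=0$, and the lower bounds do not apply to it. Aperiodic obstacle motion is not treated here, and sharpness is established only for the point robot with spare speed.

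## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Contr.*, 2017.

[2] T. Gurriet et al., "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, 2020.

[3] M. Vahs et al., "Forward invariance in trajectory spaces for safety-critical control," *IEEE Int. Conf. Robot. Autom.*, 2025.

[4] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[5] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for non-control-affine systems," arXiv:2609.13591, 2026.

[6] S. Quinlan and O. Khatib, "Elastic bands: Connecting path planning and control," *IEEE Int. Conf. Robot. Autom.*, 1993.

[7] H. Kurniawati and T. Fraichard, "From path to trajectory deformation," *IEEE/RSJ Int. Conf. Intell. Robot. Syst.*, 2007.

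[8] O. de Groot, L. Ferranti, D. M. Gavrila, and J. Alonso-Mora, "Topology-driven parallel trajectory optimization in dynamic environments," *IEEE Trans. Robot.*, 2025.

[9] C. I. Mavrogiannis and R. A. Knepper, "Multi-agent path topology in support of socially competent navigation planning," *Int. J. Robot. Res.*, 2019.

[10] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optim. Methods Softw.*, 2013.

[11] M. Wrochna, "Reconfiguration in bounded bandwidth and tree-depth," *J. Comput. Syst. Sci.*, 2018.

[12] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[13] P. L. Boyland, H. Aref, and M. A. Stremler, "Topological fluid mechanics of stirring," *J. Fluid Mech.*, 2000.

[14] W. P. Thurston, "On the geometry and dynamics of diffeomorphisms of surfaces," *Bull. Amer. Math. Soc.*, 1988.

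[15] A. Fathi, F. Laudenbach, and V. Poénaru, *Thurston's Work on Surfaces*. Princeton Univ. Press, 2012.

[16] P. Boyland, "Topological methods in surface dynamics," *Topology Appl.*, 1994.

[17] M. Handel, "Global shadowing of pseudo-Anosov homeomorphisms," *Ergodic Theory Dynam. Syst.*, 1985.

[18] M. Mitra, "Cannon–Thurston maps for hyperbolic group extensions," *Topology*, 1998.

[19] S. B. Alexander, I. D. Berg, and R. L. Bishop, "Geometric curvature bounds in Riemannian manifolds with boundary," *Trans. Amer. Math. Soc.*, 1993.

[20] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[21] M. Duchin, C. J. Leininger, and K. Rafi, "Length spectra and degeneration of flat metrics," *Invent. Math.*, 2010.
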